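\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newcommand{\erank}{\rank_\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{An elementary proof of the hierarchical rank bound for the
nonuniform discrete Fourier transform via the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the rank bound behind the superfast
solver of Wilber, Epperly, and Barnett for the one-dimensional type-II
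nonuniform discrete Fourier transform. The bound concerns the Cauchy-like form
of a transform with $n$ frequencies, with its rows grouped by nearest root of
unity. For $0<\epsilon<1$, every submatrix of a hierarchically semiseparable
(HSS) row or column has $\epsilon$-rank at most
$\lceil 2\pi^{-2}\log(4/\epsilon)\log(4n)\rceil$. Earlier proofs obtain these
constants from Zolotarev's solution of a rational extremal problem and from
identities for elliptic functions. Here the same constants are obtained from a
sum of hyperbolic secants and one application of the maximum modulus principle.
\end{abstract}

\section{Introduction}
Recovering a Fourier series from irregularly spaced samples is a basic problem
in signal processing and imaging. In one dimension, the coefficients
$x_1,\ldots,x_n$ and the samples $b_1,\ldots,b_m$ are related by the type-II
\emph{nonuniform discrete Fourier transform} (NUDFT)
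\begin{equation}\label{eq:nudft}
  b_j=\sum_{q=1}^n \gamma_j^{\,q-1}x_q,\qquad 1\le j\le m,
\end{equation}
where the \emph{nodes} $\gamma_j$ lie on the unit circle. Wilber, Epperly, and
Barnett~\cite{WEB} invert \eqref{eq:nudft} by passing to a matrix $C$ with
compressible off-diagonal blocks. The complexity estimate for their solver rests
on the following result \cite[Thm.~3.2]{WEB}, whose terms are defined in
sections~\ref{sec:formulation} and~\ref{sec:cauchy}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{HSS rank bound.} Let $0<\epsilon<1$.
Wherever the nodes lie on the unit circle, every submatrix $A$ of an HSS row or
column of $C$ satisfies
\begin{equation}\label{eq:main}
  \erank(A)\le\left\lceil\frac{2\log(4/\epsilon)\log(4n)}{\pi^2}\right\rceil .
\end{equation}}}
\end{center}

\noindent In this article we prove \eqref{eq:main}, with the same constants and
without appeal to any result on rational approximation, elliptic functions, or
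potential theory.

\subsection{Setting and notation}\label{sec:formulation}
Let $V\in\mathbb C^{m\times n}$ be the matrix of \eqref{eq:nudft}, so that
$V_{jq}=\gamma_j^{\,q-1}$. We do not need the nodes to be distinct or ordered,
nor do we need $m\ge n$. For $0<\epsilon<1$, the \emph{$\epsilon$-rank}
$\erank(A)$ of a matrix $A$ is the least integer $k\ge0$ with
$\sigma_{k+1}(A)\le\epsilon\|A\|_2$. Singular values whose index exceeds a
dimension of $A$ are taken to be zero.

\subsection{The Cauchy-like matrix and its blocks}\label{sec:cauchy}
As in \cite{WEB}, set $\omega=e^{\pi i/n}$ and $C=VF^*$, where
$F_{lq}=\omega^{l(2q-1)}/\sqrt n$ for $1\le l,q\le n$. With
$\lambda_l=\omega^{2l}$, each entry of $C$ is a geometric sum,
$C_{jl}=n^{-1/2}\omega^{-l}\sum_{q=0}^{n-1}(\gamma_j/\lambda_l)^q$. Therefore
\begin{equation}\label{eq:cauchy}
  (\gamma_j-\lambda_l)\,C_{jl}=u_jv_l,\qquad
  u_j=\gamma_j^n-1,\quad v_l=\omega^l/\sqrt n .
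\end{equation}
We call $\gamma_j$ the \emph{row nodes} and $\lambda_l$ the \emph{column nodes}.
The blocks of interest arise by assigning each row node to its nearest column
node.

\begin{definition}\label{def:hss}
For integers $1\le\kappa_1\le\kappa_2\le n$, let
\[
  K=\{\kappa_1,\ldots,\kappa_2\},\qquad
  J=\bigl\{j:\ \gamma_j=e^{2\pi it/n}\ \text{for some }
  \kappa_1-\tfrac12<t\le\kappa_2+\tfrac12\bigr\}.
\]
The submatrix $C(J,K^c)$ is an \emph{HSS row} of $C$, and $C(J^c,K)$ is an
\emph{HSS column}.
\end{definition}

The set $J$ is the union of the clusters of \cite{WEB} that are indexed by $K$.
Every HSS row and column in \cite{WEB} is thus of this form, whichever tree is
used to partition $C$.

\subsection{A proof by the maximum principle}
As in earlier proofs, we seek a rational function that is small at the row nodes
of a block and large at its column nodes. After a M\"obius transformation, this
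means making $r(x)=\prod_{j=1}^k(x-s_j)/(x+s_j)$ small on an interval
$[a,b]\subset(0,\infty)$. We use two observations.
\begin{itemize}
\item \textbf{Equispaced zeros force decay.} Suppose that a $2\pi$-periodic
analytic function is bounded by $1$ in the strip $|\Im\theta|<\tau$ and vanishes
at the zeros of $\cos k\theta$. Then its modulus on the real line is at most
$2e^{-k\tau}$.
\item \textbf{A sum of hyperbolic secants supplies the strip.} For
$\tau=\pi^2/(2\log(4b/a))$, such a sum gives an even, periodic map $\psi$ of the
strip into the right half-plane whose values on $[0,\pi]$ cover $[a,b]$. Both
the mapping property and the range are checked term by term.
\end{itemize}
Since $|r|<1$ in the right half-plane whenever all $s_j>0$, it remains only to
choose the $s_j$ so that $r\circ\psi$ vanishes at the zeros of $\cos k\theta$.

\subsection{Related work}
The proof in \cite{WEB} is brief because it cites two results. The first is the
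inequality of Beckermann and Townsend \cite[Thm.~2.1]{BT}, which bounds singular
values by Zolotarev numbers. The second, which carries the difficulty, is an
estimate from Wilber's thesis~\cite{Wilber} for the Zolotarev numbers of two
arcs. A closely related proof for Toeplitz-like matrices is given by Beckermann,
Kressner, and Wilber \cite[Thm.~2.2]{BKW}, who reduce the arcs to intervals and
then apply \cite[Cor.~3.2]{BT}. That corollary is derived from Zolotarev's
explicit extremal function~\cite{Akhiezer}, the transformations of Gauss and
Landen, and a product formula for theta functions. An inequality for the
Gr\"otzsch ring function then produces the logarithm in \eqref{eq:main}.
Lemmas~\ref{lem:strip} and~\ref{lem:product} below replace this whole chain.

Other approaches avoid elliptic functions but give different bounds. Products
with geometrically spaced zeros go back to Newman~\cite{Newman}. Estimates based
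on Taylor or Chebyshev expansions are reviewed in \cite[Sec.~2.3.1]{BKW}, and
they deteriorate when the two arcs nearly touch, as they do here. The Faber
rational functions of Rubin, Townsend, and Wilber~\cite{RTW} apply to far more
general sets. Their bound is expressed through a condenser capacity, and for
convex sets its asymptotic prefactor is $9$ rather than $4$.

Several of our ingredients are borrowed. Lemma~\ref{lem:rank} is the argument of
\cite[Thm.~2.1]{BT} in the diagonal case, and the reduction from arcs to
intervals by a M\"obius map appears in \cite{BKW}. Dividing by a Chebyshev
polynomial is a standard way to estimate interpolation errors; see, e.g.,
\cite[Prop.~5.3]{Webb}. Extremal problems like that of Lemma~\ref{lem:strip}
have been solved exactly in the theory of optimal recovery
\cite{Osipenko,Wilderotter}, so we make no claim that its inequality is new.
Transplanting nodes by an analytic map is familiar from
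quadrature~\cite{HT}. Finally, the series \eqref{eq:Psi} is, up to scaling, a
classical expansion of the Jacobi function $\mathrm{dn}$, so our $s_j$ are
Zolotarev's points for an interval containing $[a,b]$. This explains the choice
of the series, but the proof makes no use of it. What we add is the direct
estimate of $r$ in section~\ref{sec:sv}, which we have not found in the
literature.

\subsection{Organization}
Section~\ref{sec:sv} constructs the rational function and relates it to singular
values. Section~\ref{sec:C} applies it to the blocks of $C$ and proves
\eqref{eq:main}. Section~\ref{sec:ext} records three consequences of the
argument.

\section{Rational functions and the singular values of Cauchy-like matrices}
\label{sec:sv}
Throughout this section $k\ge1$ is an integer, and
$S_\tau=\{\theta\in\mathbb C:|\Im\theta|<\tau\}$ for $\tau>0$.

\subsection{Periodic functions with equispaced zeros}
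Applying the maximum principle to $g(\theta)/\cos k\theta$ would prove the next
lemma with the bound $1/\sinh k\tau$. This is slightly too large for
\eqref{eq:main}, so we insert a correction factor $D$.

\begin{lemma}\label{lem:strip}
Let $g$ be analytic and $2\pi$-periodic in $S_\tau$, with $|g|\le1$. If $g$
vanishes at every zero of $\cos k\theta$, then $|g(\theta)|\le2e^{-k\tau}$ for
all real $\theta$.
\end{lemma}

\begin{proof}
It suffices to show that $|g|\le2e^{-y}$ on $\mathbb R$ for each $0<y<k\tau$.
This is trivial if $e^y\le2$, so assume that $e^y>2$ and set
\[
  D(\theta)=1+\alpha\cos2k\theta,\qquad
  \alpha=\frac{e^{-2y}}{\cosh2y}\in\bigl(0,\tfrac14\bigr).
\]
For real $\theta$,
\begin{equation}\label{eq:real}
  |\cos k\theta|\le\tfrac12(1+\cos^2k\theta)
  =\tfrac34+\tfrac14\cos2k\theta<D(\theta).
\end{equation}
For $k\theta=x\pm iy$ with $x$ real, we have
$D(\theta)=1+e^{-2y}(\cos2x\mp i\tanh2y\,\sin2x)$. Replacing $\tanh 2y$ by $1$
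can only increase the modulus, so
\begin{equation}\label{eq:edge}
  |D(\theta)|\le|1+e^{-2y}e^{2ix}|=2e^{-y}|\cos k\theta| .
\end{equation}
The zeros of $\cos k\theta$ are simple, so $h=gD/\cos k\theta$ is analytic in
$S_\tau$. Since $h$ is periodic, $|h|$ attains a maximum over the closed strip
$|\Im\theta|\le y/k$, and by the maximum principle it does so on the boundary.
There $|h|\le2e^{-y}$ by \eqref{eq:edge}. On the real line, \eqref{eq:real} now
gives $|g|\le|h|\le2e^{-y}$.
\end{proof}

\subsection{A rational function that is small on an interval}

\begin{lemma}\label{lem:product}
Let $0<a<b$. There are $s_1,\ldots,s_k>0$ such that
$r(x)=\prod_{j=1}^k(x-s_j)/(x+s_j)$ satisfies
\[
  |r(x)|\le2\exp\left(-\frac{\pi^2k}{2\log(4b/a)}\right),\qquad a\le x\le b .
\]
\end{lemma}

\begin{proof}
Let $L=\log(4b/a)$ and $\tau=\pi^2/(2L)$, and define
\begin{equation}\label{eq:Psi}
  \Psi(\theta)=\sum_{q\in\mathbb Z}\sech\bigl(L(\theta/\pi-2q)\bigr),
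  \qquad\theta\in S_\tau .
\end{equation}
Each argument of $\sech$ has the form $x+iy$ with $|y|<\pi/2$, and then
$\Re\cosh(x+iy)=\cosh x\cos y>0$. Hence each term has positive real part and
modulus at most $1/(\cosh x\cos y)$. The series therefore converges locally
uniformly, and $\Psi$ is analytic in $S_\tau$ with $\Re\Psi>0$. It is also even,
$2\pi$-periodic, and real on $\mathbb R$. Since $e^{-x}\le\sech x\le2e^{-x}$ for
$x\ge0$,
\[
  \Psi(\pi)=2\sum_{q\ge0}\sech\bigl((2q+1)L\bigr)
  \le4e^{-L}\sum_{q\ge0}e^{-2qL}\le4e^{-L}\,\Psi(0)=\frac ab\,\Psi(0).
\]
Thus $\psi=b\Psi/\Psi(0)$ satisfies $\psi(0)=b$ and $\psi(\pi)\le a$, so it
takes every value in $[a,b]$ on $[0,\pi]$.

Now choose
\begin{equation}\label{eq:shifts}
  s_j=\psi\left(\frac{(2j-1)\pi}{2k}\right)>0,\qquad 1\le j\le k .
\end{equation}
Each factor of $r$ has modulus less than $1$ in the right half-plane, so
$g=r\circ\psi$ is analytic in $S_\tau$ with $|g|<1$. It is even and
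$2\pi$-periodic, and it vanishes at the $k$ zeros of $\cos k\theta$ in
$[0,\pi]$. It therefore vanishes at all zeros of $\cos k\theta$.
Lemma~\ref{lem:strip} gives $|r(\psi(\theta))|\le2e^{-k\tau}$ for real $\theta$,
which proves the claim.
\end{proof}

\subsection{From rational functions to low rank approximations}
For completeness, we prove the case of \cite[Thm.~2.1]{BT} that we need.

\begin{lemma}\label{lem:rank}
Let $A$ have entries $A_{jl}=u_jv_l/(\gamma_j-\lambda_l)$, where
$\gamma_j\ne\lambda_l$ for all $j,l$. Suppose that polynomials $P,Q$ of degree
at most $k$ satisfy, for all $j,l$,
\[
  Q(\gamma_j)\ne0,\qquad P(\lambda_l)\ne0,\qquad
  \left|\frac{P(\gamma_j)}{Q(\gamma_j)}\right|\le\delta,\qquad
  \left|\frac{Q(\lambda_l)}{P(\lambda_l)}\right|\le\delta .
\]
Then $\sigma_{k+1}(A)\le\delta^2\|A\|_2$.
\end{lemma}

\begin{proof}
The matrix
$E=\diag\bigl(P(\gamma_j)/Q(\gamma_j)\bigr)\,A\,
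\diag\bigl(Q(\lambda_l)/P(\lambda_l)\bigr)$
has $\|E\|_2\le\delta^2\|A\|_2$, and
\[
  (A-E)_{jl}=\frac{u_j}{Q(\gamma_j)}\cdot
  \frac{Q(\gamma_j)P(\lambda_l)-P(\gamma_j)Q(\lambda_l)}{\gamma_j-\lambda_l}
  \cdot\frac{v_l}{P(\lambda_l)} .
\]
For fixed $l$, the middle factor is a polynomial in $\gamma_j$ of degree less
than $k$. So the columns of $A-E$ lie in the span of the $k$ vectors
$(u_j\gamma_j^q/Q(\gamma_j))_j$, $0\le q<k$. Hence $\rank(A-E)\le k$ and
$\sigma_{k+1}(A)\le\|E\|_2$.
\end{proof}

\section{The low rank blocks of $C$}\label{sec:C}

\subsection{The geometry of the nodes}\label{sec:geometry}
Fix an HSS row or column as in Definition~\ref{def:hss}. We assume that
$K\ne\{1,\ldots,n\}$, since otherwise the block is empty. Write points of the
unit circle as $z=e^{2\pi it/n}$, with $t$ taken modulo $n$. The row and column
nodes of the block occupy two arcs, separated by two gaps of length $1/2$ in
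$t$. Let $t_1<t_2<t_1+n$ be the midpoints of these gaps:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\toprule
 & row nodes & column nodes & $t_1$ & $t_2$\\
\midrule
HSS row & $(\kappa_1-\frac12,\ \kappa_2+\frac12]$
 & $[\kappa_2+1,\ \kappa_1-1+n]$ & $\kappa_1-\frac34$ & $\kappa_2+\frac34$\\
HSS column & $(\kappa_2+\frac12,\ \kappa_1-\frac12+n]$
 & $[\kappa_1,\ \kappa_2]$ & $\kappa_1-\frac14$ & $\kappa_2+\frac14$\\
\bottomrule
\end{tabular}
\end{center}
In both cases, one family of nodes has $t\in[t_1+\frac14,\,t_2-\frac14]$ and the
other has $t\in[t_2+\frac14,\,t_1+n-\frac14]$.

Set $\xi=e^{2\pi it_1/n}$, $\zeta=e^{2\pi it_2/n}$, and
$c=\pm e^{\pi i(t_2-t_1)/n}$. Consider the M\"obius map
\begin{equation}\label{eq:T}
  T(z)=c\,\frac{z-\xi}{\zeta-z},\qquad\text{for which}\qquad
  T(e^{2\pi it/n})=\pm\frac{\sin\bigl(\pi(t-t_1)/n\bigr)}
                           {\sin\bigl(\pi(t_2-t)/n\bigr)} .
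\end{equation}
The ratio of sines is positive on the first family and negative on the second.
We choose the sign of $c$ so that $T$ is positive at the row nodes. At every
node of the block, $t-t_1$ and $|t_2-t|$ lie in $[\frac14,\,n-\frac14]$. Both
sines therefore have modulus between $\sin(\pi/(4n))\ge1/(2n)$ and $1$, and so
\begin{equation}\label{eq:range}
  T(\gamma_j)\in\Bigl[\frac1{2n},\,2n\Bigr],\qquad
  -T(\lambda_l)\in\Bigl[\frac1{2n},\,2n\Bigr]
\end{equation}
for all rows $j$ and columns $l$ of the block.

\subsection{The rank bound}

\begin{theorem}[{Wilber, Epperly, and Barnett \cite[Thm.~3.2]{WEB}}]
\label{thm:main}
Let $\gamma_1,\ldots,\gamma_m$ lie on the unit circle, let $C=VF^*$, and let $A$
be an HSS row or column of $C$, or any submatrix of one. For every integer
$k\ge1$,
\begin{equation}\label{eq:sv}
  \sigma_{k+1}(A)\le4\exp\left(-\frac{\pi^2k}{2\log(4n)}\right)\|A\|_2 .
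\end{equation}
Consequently, for $0<\epsilon<1$,
\[
  \erank(A)\le\left\lceil\frac{2\log(4/\epsilon)\log(4n)}{\pi^2}\right\rceil .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:product} with $a=1/(2n)$ and $b=2n$, so that
$\log(4b/a)=2\log(4n)$. This gives $s_1,\ldots,s_k>0$ with
\[
  |r|\le\delta=2\exp\left(-\frac{\pi^2k}{4\log(4n)}\right)
  \quad\text{on }[a,b].
\]
Clearing denominators in $r(T(z))$ leads to the polynomials
\[
  P(z)=\prod_{j=1}^k\bigl(c(z-\xi)-s_j(\zeta-z)\bigr),\qquad
  Q(z)=\prod_{j=1}^k\bigl(c(z-\xi)+s_j(\zeta-z)\bigr).
\]
For the rows $j$ and columns $l$ of $A$, \eqref{eq:range} shows that
$Q(\gamma_j)\ne0$, $P(\lambda_l)\ne0$, and
\[
  \left|\frac{P(\gamma_j)}{Q(\gamma_j)}\right|=|r(T(\gamma_j))|\le\delta,
  \qquad
  \left|\frac{Q(\lambda_l)}{P(\lambda_l)}\right|=|r(-T(\lambda_l))|\le\delta .
\]
It also shows that $\gamma_j\ne\lambda_l$, so by \eqref{eq:cauchy} the matrix
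$A$ has the form required in Lemma~\ref{lem:rank}. That lemma gives
\eqref{eq:sv}. Finally, $\delta^2\le\epsilon$ as soon as
$k\ge2\log(4/\epsilon)\log(4n)/\pi^2$.
\end{proof}

\section{Extensions}\label{sec:ext}
Three further facts follow with little extra work. None of them is used above.

\smallskip
1) The bound improves for narrow blocks, as is known from
\cite[Thm.~2.4]{LL}; compare also \cite[Thm.~2.2]{BKW}. If $|K|=p$, then
$4(t_2-t_1)=4p\pm2$, and so
$|\sin(\pi(t_2-t_1)/n)|\le(4p+2)\sin(\pi/(4n))$. The moduli of the two sines in
\eqref{eq:T} differ by at most this amount, and at the nodes each is at least
$\sin(\pi/(4n))$. Hence $2n$ can be replaced by $4p+3$ in \eqref{eq:range}, and
$\log(4n)$ can be replaced by $\log(8p+6)$ in Theorem~\ref{thm:main}.

\smallskip
2) The proof is constructive. The zeros and poles of $r\circ T$ are the points
$T^{-1}(\pm s_j)$, with $s_j$ given by \eqref{eq:shifts}. When they are used as
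shifts in the factored alternating direction implicit method, the error after
$k$ steps is the matrix $E$ of Lemma~\ref{lem:rank}; see \cite[(3.3)]{BKW}. In
exact arithmetic, these shifts therefore give a rank-$k$ approximation whose
error obeys the bound in \eqref{eq:sv}.

\smallskip
3) Let $Z_k(E_1,E_2)$ be the Zolotarev number, that is, the infimum of
$\sup_{E_1}|R|/\inf_{E_2}|R|$ over rational functions $R$ of type $(k,k)$. Since
$r(-x)=1/r(x)$, Lemma~\ref{lem:product} proves the estimate of Beckermann and
Townsend,
\[
  Z_k([a,b],[-b,-a])\le4\exp\left(-\frac{\pi^2k}{\log(4b/a)}\right),
  \qquad 0<a<b .
\]
Two disjoint, nondegenerate closed arcs of the unit circle can be sent to such a
pair of intervals by a M\"obius map. Their cross-ratio is then
$\eta=(a+b)^2/(4ab)$, so $4b/a\le16\eta$, and the estimate for arcs quoted in
\cite[Lem.~2.1]{WEB} follows as well. Our argument gives only these upper
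bounds. It does not recover the exact value of $Z_k$ or the sharper estimate in
terms of the Gr\"otzsch ring function \cite[Thm.~3.1 and Cor.~3.2]{BT}, neither
of which is needed for Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
\small
\bibitem{Akhiezer} N.~I. Akhiezer, \emph{Elements of the Theory of Elliptic
Functions}, Amer. Math. Soc., Providence, RI, 1990.

\bibitem{BKW} B.~Beckermann, D.~Kressner, and H.~Wilber, \emph{Compression
properties for large Toeplitz-like matrices}, arXiv:2502.09823, 2025.

\bibitem{BT} B.~Beckermann and A.~Townsend, \emph{On the singular values of
matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017),
pp.~1227--1248; arXiv:1609.09494.

\bibitem{HT} N.~Hale and L.~N. Trefethen, \emph{New quadrature formulas from
conformal maps}, SIAM J. Numer. Anal., 46 (2008), pp.~930--948.

\bibitem{LL} Y.~Li and J.~Liu, \emph{A superfast direct solver for the 2D
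type-II inverse nonuniform discrete Fourier transform based on hierarchically
semiseparable matrices}, arXiv:2607.00928, 2026.

\bibitem{Newman} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan
Math. J., 11 (1964), pp.~11--14.

\bibitem{Osipenko} K.~Yu. Osipenko, \emph{Optimal interpolation of analytic
functions}, Math. Notes, 12 (1972), pp.~712--719.

\bibitem{RTW} D.~Rubin, A.~Townsend, and H.~Wilber, \emph{Bounding Zolotarev
numbers using Faber rational functions}, arXiv:1911.11882, 2019.

\bibitem{Webb} M.~Webb, \emph{Low-rank approximation of analytic kernels},
arXiv:2509.14017, 2025.

\bibitem{Wilber} H.~Wilber, \emph{Computing Numerically with Rational
Functions}, PhD thesis, Cornell University, 2021.

\bibitem{WEB} H.~Wilber, E.~N. Epperly, and A.~H. Barnett, \emph{Superfast
direct inversion of the nonuniform discrete Fourier transform via hierarchically
semi-separable least squares}, arXiv:2404.13223, 2024.

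\bibitem{Wilderotter} K.~Wilderotter, \emph{Optimal sampling of periodic
analytic functions}, J. Approx. Theory, 82 (1995), pp.~304--316.
\end{thebibliography}

\end{document}
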